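# EXPONENTIAL DEGREE BOUNDS FOR EXPLICIT PROCRUSTES ROTATION OF THREE OR MORE MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two $n\times k$ matrices can be rotated to a best least-squares fit by one singular value decomposition of order $k$. For $m\ge3$ matrices it has long been believed that no explicit solution exists. This paper proves a quantitative form of that belief. A formula may use arithmetic, radicals, exponentials, logarithms, integrals, and roots of polynomials of degree at most $N$. For $m\ge3$ and $n\ge k\ge2$, a formula that gives the optimal value on some open set of data must have $N\ge\max\{6,\,2^{ck(m+\min(n,mk))}\}$, where $c>0$ is an absolute constant. The exponent is sharp up to a constant factor when $m$ is fixed or $n\ge mk$, and up to a factor $O(\log mk)$ in all cases. In particular, the least degree needed for three matrices is $2^{\Theta(k^2)}$. The same is true of the Wasserstein barycenter of three positive definite $k\times k$ matrices.

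**Key words.** orthogonal rotation, closed-form solution, Galois group, algebraic degree, dual bound, Wasserstein barycenter

**AMS subject classifications.** 15A99, 12F10, 90C26

**1. Introduction.** We study whether several matrices can be brought into best agreement by a finite formula. Given real $n\times k$ matrices $A_1,\dots,A_m$, the orthogonal Procrustes problem asks for orthogonal $k\times k$ matrices $Y_1,\dots,Y_m$ minimizing $\sum_{i<j}\|A_iY_i-A_jY_j\|_F^2$. This amounts to maximizing

$$g(Y)=\sum_{i<j}\operatorname{tr}Y_i^TS_{ij}Y_j,\qquad S_{ij}=A_i^TA_j .$$

We denote the maximum by $v(A)$. One singular value decomposition settles the case $m=2$ [16]. For larger $m$ the standard methods are the iterations of Gower [9] and Ten Berge [20]. Shapiro and Botha [18] remarked that an explicit solution appears to be impossible for $m>2$. They introduced a dual eigenvalue bound, which is attained when two consecutive eigenvalues are separated at the dual minimum. Later work supplied approximation guarantees [4], [14] and conditions for global optimality [13], [22]. To our knowledge the remark itself has not been proved. The problem is NP-hard when $m$ is part of the input, as is the unbalanced Procrustes problem [19], but this does not exclude a formula for any particular size.

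Galois theory has been used to rule out formulas for the geometric median [3] and for problems of computer vision [15]. Wang and Lim [21] rule out closed forms for geodesics between given points of Stiefel manifolds. The work closest to ours is that of Bannister, Devanny, Eppstein, and Goodrich [5]. They measure an exact method by the largest degree of an equation that it solves, and obtain bounds of order $n^{0.677}$ for drawings of graphs with $n$ vertices. We adopt this measure, but allow radicals of any order, elementary functions, and integrals at no cost.

Let $N(m,n,k)$ be the least degree that suffices to express $v$ on some open set. We prove that, for $m\ge3$ and $n\ge k\ge2$,

$$(1)\qquad \max\big\{6,\;2^{ck(m+\min(n,mk))}\big\}\le N(m,n,k)\le\min\big\{2^{(m-1)k^2},\;2^{mk}(mk^2+1)^{nk}\big\},$$

with an absolute constant $c>0$. Thus a third matrix raises the degree from at most $k$ to $2^{\Theta(k^2)}$. No complexity assumption is involved, and the lower bound holds even where the dual method of [18] is exact.

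A count of stationary points cannot by itself prove (1), since two matrices already have exponentially many. Our argument has three main parts. First, one additional matrix turns many stationary points into a large symmetric Galois group. Second, a volume estimate gives $2^{\Omega(pk^2)}$ stationary points for $p\ge4$ matrices and large $k$. Third, three matrices with $12(p-1)k$ columns can simulate $p$ matrices with $k$ columns. The dual bound of [18] lets us transfer these facts to data with few rows.

**2. Upper bounds.** The data have $m\ge3$ and $n\ge k\ge2$ throughout. Consider a function on an open ball of real data. A *formula of order $N$* for it is a finite list of complex-valued analytic functions on the ball, ending with the given function, in which each member is

(a) a complex constant, an entry of $A$, or the sum, product, or quotient of two earlier members;

(b) the exponential of an earlier member, or a function whose first partial derivatives are all earlier members; or

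(c) a root of a monic polynomial of degree at most $N$ whose coefficients are earlier members.

After shrinking the ball, these operations give logarithms, radicals, trigonometric functions, and eigenvalue or singular value decompositions of order at most $N$. We define $N(m,n,k)$ as the least $N$ such that $v$ has a formula of order $N$ on at least one ball. A lower bound on $N(m,n,k)$ therefore also covers solutions that distinguish finitely many cases.

Let $\bar{\mathbb Q}$ be the field of algebraic numbers. A tuple is *generic* if its entries are algebraically independent over $\bar{\mathbb Q}$. We shall use complex orthogonal matrices; transposition never includes conjugation.

Put $B_i=A_iY_i$ and $M=\sum_iB_i$. The point $Y$ is stationary for $g$ exactly when

$$(2)\qquad M^TB_i\ \text{ is symmetric},\qquad i=1,\dots,m.$$

The condition for $i=1$ follows from the others. Let $\mathcal X$ be the set of complex pairs $(A,Y)$ satisfying (2) with $Y_1=I$, $Y_i\in SO(k,\mathbb C)$, and $\operatorname{rank}M=k$. Use $Y,M,B_2,\dots,B_m$ as coordinates. For fixed $Y$ and $M$, condition (2) places $k(k-1)/2$ independent linear constraints on each of $B_2,\dots,B_m$. So $\mathcal X$ is a vector bundle over an irreducible base, and is irreducible of dimension $mnk$.

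Now let $A$ be real with $\operatorname{rank}A_1=k$, and let $Y$ be a maximizer with $Y_1=I$. Optimality of $Y_1$ implies $B_1^T(M-B_1)\succeq0$. Hence $B_1^TM\succ0$ and $\operatorname{rank}M=k$. Whenever $\det Y_i=-1$, change the sign of the last column of $A_i$ and of the last row of $Y_i$. *After these sign changes the pair $(A,Y)$ belongs to $\mathcal X$.* In particular, the projection of $\mathcal X$ to the data space is dominant. Let $D$ be its degree.

THEOREM 1. *Every ball of data contains a ball on which $v$ and a system of optimal rotations have formulas of order $D$. Moreover,*

$$D\le\min\big\{2^{(m-1)k^2},\;2^{mk}(mk^2+1)^{nk}\big\}.$$

*Proof.* Outside a hypersurface the projection is a covering with $D$ sheets. By the primitive element theorem, on each sheet $Y$ is a rational function of $A$ and of one root of a polynomial of degree $D$ over $\mathbb C(A)$. Take a small ball that avoids the exceptional hypersurfaces for all sign changes. The sets on which a given sheet, with given sign changes, is real and optimal form a finite closed cover of this ball. One of them has an interior point, which proves the first assertion.

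The points of a generic fiber are isolated solutions of (2) and $Y_i^TY_i=I$, $i\ge2$. These are $(m-1)k^2$ quadratic equations, so Bézout's theorem gives the first bound.

For the second, let $\sigma_{i1},\dots,\sigma_{ik}$ be the eigenvalues of $M^TB_i$, and put

$$G_i=M^TA_iA_i^TM,\qquad \Delta=\prod_i\Big(\prod_a\sigma_{ia}\prod_{a<b}(\sigma_{ia}^2-\sigma_{ib}^2)\Big).$$

We have $\Delta\ne0$ at a generic point of $\mathcal X$, because this holds when all $Y_i=I$ and the $A_i$ are equal with distinct positive singular values. Since $G_i=(M^TB_i)^2$ and $Y_i=A_i^TM(M^TB_i)^{-1}$, interpolation gives

$$Y_i=A_i^TM\sum_a\sigma_{ia}^{-1}\prod_{b\ne a}\frac{G_i-\sigma_{ib}^2I}{\sigma_{ia}^2-\sigma_{ib}^2}.$$

Fix a generic $A$ and regard this as the definition of $Y_i$ in terms of unknowns $(M,\sigma)$. Consider the system

$$\det(xI-G_i)=\prod_a(x-\sigma_{ia}^2),\qquad \Delta\cdot\Big(M-\sum_iA_iY_i\Big)=0.$$

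For each $i$ the first identity gives equations of degrees $2,4,\dots,2k$. The second gives $nk$ equations of degree at most $mk^2+1$.

A solution with $\Delta\ne0$ yields complex orthogonal $Y_i$ satisfying (2) with $\operatorname{rank}M=k$. Such solutions therefore form finitely many orbits of the free action $M\mapsto MO$, $O\in O(k,\mathbb C)$. Each point of the fiber gives $(k!)^m$ of these orbits, one for each ordering of the eigenvalues. The number of irreducible components is at most the product of the degrees [8, Example 12.3.1]. Hence $D(k!)^m\le(2^kk!)^m(mk^2+1)^{nk}$. $\square$

**3. Solvable extensions.** We now translate formulas into statements about Galois groups. Write $\mathfrak S_N$ for the symmetric group. A finite group is *$N$-solvable* if each composition factor is cyclic or is a quotient of a subgroup of $\mathfrak S_N$ (cf. [11]). This property passes to subgroups, quotients, and extensions. For $d\ge5$, the group $\mathfrak S_d$ is $N$-solvable only if $d\le N$.

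An element or tuple algebraic over a field $K$ of characteristic zero is *$N$-solvable over $K$* if the Galois group of its normal closure is $N$-solvable. Such elements form a field, and they remain $N$-solvable when $K$ is enlarged.

LEMMA 1. (i) *Let $z$ be algebraic over $K$ and $N$-solvable over $K(t)$, where $t$ is transcendental or $N$-solvable over $K$. Then $z$ is $N$-solvable over $K$.*

(ii) *Let $K\subset\mathbb C$ be countable. Let $z(\varepsilon)$ be continuous for small $\varepsilon\ge0$ and satisfy a nonzero polynomial equation in $(\varepsilon,z)$ over $K$. Suppose that $z(\varepsilon)$ is $N$-solvable over $K(\varepsilon)$ for all small $\varepsilon>0$ transcendental over $K$. Then $z(0)$ is $N$-solvable over $K$.*

*Proof.* (i) Adjoining a transcendental element does not change the Galois group. Otherwise let $L$ be the normal closure of $K(t)$ over $K$. Since $L/K$ is normal, every $K$-conjugate of $z$ is $N$-solvable over $L$. Closure under group extensions gives the claim.

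(ii) For small $\varepsilon>0$ the function is a convergent Puiseux series with coefficients in $\bar K$ and constant term $z(0)$. Specializing at a transcendental $\varepsilon$ shows that the Galois group $\Gamma$ of this series over $K(\varepsilon)$ is $N$-solvable. The splitting field lies in the field of Puiseux series over $\bar K$. Acting on coefficients gives a homomorphism $\operatorname{Gal}(\bar K/K)\to\Gamma$. Its kernel is normal and fixes $z(0)$, so it fixes every conjugate of $z(0)$. Thus the Galois group of $z(0)$ is a quotient of a subgroup of $\Gamma$. $\square$

A formula on one ball has consequences for all data, including degenerate data.

THEOREM 2. *Let $N=N(m,n,k)$. For every real $A$, the number $v(A)$ is $N$-solvable over $\bar{\mathbb Q}(A)$.*

*Proof.* The function $v$ is continuous and semialgebraic over $\mathbb Q$. The first step is the classical argument of Liouville (see [11]). Adjoin the members of a formula of order $N$ to the rational function field $\mathbb C(A)$ one at a time. Each resulting field $K$ is closed under partial differentiation, and its constants are $\mathbb C$.

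Suppose that the next member $z$ is algebraic of degree $d$ over $K$. If $z=e^w$ with $w\in K$, then $z^d$ and the norm of $z$ have the same logarithmic derivatives, so $z^d\in K$. If the derivatives of $z$ lie in $K$, then $z-d^{-1}\operatorname{Tr}z$ is constant, so $z\in K$. Every step is therefore transcendental or $N$-solvable. By Lemma 1(i), the function $v$ on the ball is $N$-solvable over $\mathbb C(A)$. Its Galois group over $\bar{\mathbb Q}(A)$ is the same, since $\bar{\mathbb Q}$ is algebraically closed. This proves the theorem for generic points of the ball.

Any generic real $A$, together with a maximizer and after sign changes, gives a point of $\mathcal X$ of transcendence degree $\dim\mathcal X$. Since $\mathcal X$ is irreducible, the extensions $\bar{\mathbb Q}(A,v(A))/\bar{\mathbb Q}(A)$ so obtained are all isomorphic. The theorem thus holds for every generic real $A$.

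For arbitrary real $A$, choose real $A'$ with entries algebraically independent over $\bar{\mathbb Q}(A)$. Apply Lemma 1(ii) to $v(A+\varepsilon A')$ with $K=\bar{\mathbb Q}(A,A')$. Then remove $A'$ by Lemma 1(i). $\square$

It is convenient to pass from maxima to complex critical points. Let $\mathcal F$ be a finite-dimensional complex space of polynomial functions on a smooth affine variety, both defined over $\bar{\mathbb Q}$. For $\phi\in\mathcal F$, let $\bar{\mathbb Q}(\phi)$ be the field generated by its coefficients in a basis over $\bar{\mathbb Q}$. Define $\nu(\mathcal F)$ as the least $N$ such that every nondegenerate critical point of every $\phi\in\mathcal F$ is $N$-solvable over $\bar{\mathbb Q}(\phi)$.

We shall use Lemma 1(ii) in the following way. Suppose that $K\supset\bar{\mathbb Q}$ is countable and that $\phi_\varepsilon\in\mathcal F$ has coefficients in $K(\varepsilon)$. Let $x(\varepsilon)$ be a nondegenerate critical point, continuous in small $\varepsilon>0$. The pairs $(\varepsilon,x(\varepsilon))$ lie on an algebraic curve over $K$. So any finite limit at $\varepsilon=0$ of a rational function over $K$ of these pairs is $\nu(\mathcal F)$-solvable over $K$.

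For $1\le h<m$, let $\mathcal G(m,h,k)$ be the space of functions $g$ on $\{Y\in SO(k,\mathbb C)^m:Y_1=I\}$, where the $S_{ij}$ are now arbitrary complex matrices subject to

$$S_{ij}=0\quad\text{for } h<i<j.$$

Here $m=2$ is allowed. The space contains all linear functions of $Y_2,\dots,Y_m$. Write $\nu(m,h,k)$ for its value of $\nu$, and $\delta(m,h,k)$ for the largest number of nondegenerate critical points of one of its members. The number $\nu(m,h,k)$ is nondecreasing in $h$. It is also nondecreasing in $m$, as one sees by adding the term $\operatorname{tr}Y_{m+1}$.

THEOREM 3. *Let $2\le\kappa\le k$ and $1\le h<m$. If $h\kappa\le n$, or if $h=\kappa=2$, then*

$$\nu(m,h,\kappa)\le N(m,n,k).$$

*Proof.* Put $N=N(m,n,k)$. Assemble the $\kappa\times\kappa$ blocks $S_{ij}$ into a symmetric matrix $S$ with zero diagonal blocks, whose rows are indexed by pairs $(i,a)$. In the first case let $H=\{(i,a):i\le h\}$. In the second let $H=\{(1,1),(2,2)\}$. In both cases $|H|\le n$.

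Let $\mathcal S$ consist of those $S$ whose nonzero entries have their row or their column in $H$. The corresponding functions are exactly $\mathcal G(m,h,\kappa)$. In the second case this is because a plane rotation depends linearly on either of its rows.

Let $E$ consist of the rows of $I_{m\kappa}$ indexed by $H$. A real $S\in\mathcal S$ can be written as $E^TT+T^TE$, with $T$ over $\mathbb Q(S)$. The data

$$[A_1,\dots,A_m]=\varepsilon^{-1}E+\varepsilon T$$

satisfy $A_i^TA_j=S_{ij}+O(\varepsilon^2)$ for $i\ne j$. Enlarge each $A_i$ to size $n\times k$ by zeros. As $\varepsilon\to0$, the optimal value tends to

$$\tilde v(S)=\max\Big\{\sum_{i<j}\operatorname{tr}Z_i^TS_{ij}Z_j:\ Z_i\in\mathbb R^{\kappa\times k},\ Z_iZ_i^T=I\Big\}.$$

By Theorem 2 and Lemma 1(ii), $\tilde v(S)$ is $N$-solvable over $\bar{\mathbb Q}(S)$.

We next use the dual bound of [18] to show that, on an open set, the extra columns gain nothing. Join $(i,a)$ to $(j,a)$, $i\ne j$, whenever one of them is in $H$. This graph has $\kappa$ connected components. Let $S^0\in\mathcal S$ be its adjacency matrix and $\Lambda^0-S^0$ its Laplacian. For $S=S^0$, with the $Y_i$ stacked in one matrix $Y$, we have

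$$2g(Y)=\operatorname{tr}\Lambda^0-\operatorname{tr}Y^T(\Lambda^0-S^0)Y.$$

The only real orthogonal maximizer with $Y_1=I$ is $Y_i=I$, and it is nondegenerate. For real $S\in\mathcal S$ near $S^0$, the maximizer $Y(S)$ is therefore unique and analytic in $S$.

Stationarity gives $(\Lambda-S)Y(S)=0$ with a symmetric block diagonal $\Lambda$ near $\Lambda^0$. Thus $\kappa$ eigenvalues of $\Lambda-S$ are zero, and the others remain positive. It follows that

$$\operatorname{tr}Z^TSZ\le\operatorname{tr}Z^T\Lambda Z=\operatorname{tr}\Lambda=2g(Y(S))$$

for every feasible $Z$. So $\tilde v(S)=g(Y(S))$ near $S^0$.

The partial derivatives of $\tilde v$ are the entries of $YY^T$ in the positions allowed by $\mathcal S$. They include all entries of the $Y_j$, $j\ge2$, in the first case, and their first columns in the second. The derivatives of an algebraic function are rational in the function and its variables. Hence $Y(S)$ is $N$-solvable over $\bar{\mathbb Q}(S)$ for generic real $S\in\mathcal S$ near $S^0$.

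The complex pairs $(S,Y)$ with $Y$ critical form a vector bundle over $SO(\kappa,\mathbb C)^{m-1}$, because all linear functions are available. This bundle is irreducible of dimension $\dim\mathcal S$. So every critical point is $N$-solvable over $\bar{\mathbb Q}(S)$, for every generic complex $S\in\mathcal S$.

Finally, take any $S\in\mathcal S$ and choose $S'\in\mathcal S$ generic over $\bar{\mathbb Q}(S)$. A nondegenerate critical point for $S$ persists for $S+\varepsilon S'$. Parts (ii) and (i) of Lemma 1 complete the proof. $\square$

We need one more operation. Say that $\phi_0$ *selects* a smooth closed subvariety $\mathcal M'$ if every point of $\mathcal M'$ is critical for $\phi_0$ and the kernel of the Hessian there is the tangent space of $\mathcal M'$.

LEMMA 2. *If $\phi_0\in\mathcal F$ selects $\mathcal M'$, and both are defined over $\bar{\mathbb Q}$, then $\nu(\mathcal F|_{\mathcal M'})\le\nu(\mathcal F)$.*

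*Proof.* Lift a given member of $\mathcal F|_{\mathcal M'}$ to $\phi\in\mathcal F$ with the same coefficient field. Near a nondegenerate critical point of the restriction, choose analytic coordinates $(x,y)$ with $\mathcal M'=\{y=0\}$. Then $\phi_0=\text{const}+\frac12y^TQ(x)y+O(|y|^3)$, with $Q$ invertible.

Put $y=\varepsilon w$. After division by $\varepsilon$, the critical equations of $\phi_0+\varepsilon\phi$ become

$$\partial_x\phi(x,0)+O(\varepsilon)=0,\qquad Q(x)w+\partial_y\phi(x,0)+O(\varepsilon)=0.$$

At $\varepsilon=0$ their Jacobian is block triangular and invertible. The given point is thus the limit of a branch of nondegenerate critical points of $\phi_0+\varepsilon\phi$, and Lemma 1(ii) applies. $\square$

The following identity will be used to compute Hessians. For skew-symmetric $X$ and $P=\operatorname{diag}(\mu_a)$,

$$(3)\qquad \operatorname{tr}Pe^{X}=\operatorname{tr}P-\tfrac12\sum_{a<b}(\mu_a+\mu_b)X_{ab}^2+O(|X|^3).$$

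**4. Lower bounds.** Our source of large Galois groups is the monodromy theorem underlying the uniform position principle [2, Ch. III, §1]. *Let an irreducible reduced curve of degree $d$ be defined over an algebraically closed field $K$ of characteristic zero. A hyperplane generic over $K$ meets it transversally in $d$ points, none defined over $K$. The Galois group of these points over the field of the hyperplane is $\mathfrak S_d$.* We begin with the smallest case.

THEOREM 4. $\nu(3,2,2)\ge6$.

*Proof.* On real plane rotations,

$$g=\operatorname{Re}(\zeta_1+\zeta_2+\zeta_3),\qquad \zeta_j=\alpha_je^{\mathrm i\theta_j},\qquad\theta_1+\theta_2+\theta_3=0.$$

Take the six real and imaginary parts of the $\alpha_j$ to be generic. A maximizer is then nondegenerate. Stationarity gives $\zeta_j=c_j+\mathrm is$ with a common $s$.

Let $e_1=g,e_2,e_3$ be the elementary symmetric functions of the $c_j$. Let $a_1,a_2$ be the first two elementary symmetric functions of $|\alpha_j|^2=c_j^2+s^2$, and write $\alpha_1\alpha_2\alpha_3=P+\mathrm iQ$. Expansion gives

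$$P=e_3-s^2e_1,\quad Q=s(e_2-s^2),\quad g^2-a_1=2e_2-3s^2,\quad a_2+2Pg=(e_2-s^2)(e_2-3s^2).$$

With $u=e_2-s^2$, the last two quantities are

$$G(u)=2u-Q^2/u^2,\qquad R(u)=u^2-2Q^2/u.$$

Eliminating $g$ we obtain

$$(4)\qquad R(u)^2-2a_2R(u)-4P^2G(u)+a_2^2-4P^2a_1=0.$$

The coefficient field $\bar{\mathbb Q}(\alpha,\bar\alpha)$ is obtained from $K=\bar{\mathbb Q}(Q,a_1,a_2,P^2)$ by adjoining $P$, the roots $|\alpha_j|^2$ of $x^3-a_1x^2+a_2x-P^2-Q^2$, and then $\alpha_1,\alpha_2$. It has transcendence degree six. So $Q,a_1,a_2,P^2$ are algebraically independent, and the last two steps are transcendental.

The rational functions $G$ and $R$ have prime degree three, and neither is a fractional linear function of the other. Hence $u\mapsto(G,R,R^2)$ is birational onto its image. This curve has degree six, and (4) is a plane section generic over the algebraic closure of $\mathbb Q(Q)$. So $u$ is not $5$-solvable over $K$. By Lemma 1(i) it is not $5$-solvable over $\bar{\mathbb Q}(\alpha,\bar\alpha)$. But $u$ is a polynomial in the coefficients and the entries of the maximizer. $\square$

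The next theorem converts a count of critical points into a bound on the degree of an equation.

THEOREM 5. *Let $k\ge2$, $2\le h<m$, and $\delta=\delta(m-1,h-1,k)$. If $\delta\ge5$, then $\nu(m,h,k)\ge\delta$.*

*Proof.* We set $Y_2$ aside and place the smaller problem on $Y_1=I,Y_3,\dots,Y_m$. Stack $Y_3,\dots,Y_m$ in a matrix $Y\in\mathcal V=\mathbb C^{(m-2)k\times k}$. The objective is $q(Y)+\langle L,Y\rangle$, where $\langle L,Y\rangle=\operatorname{tr}L^TY$ and $L\in\mathcal V$ is arbitrary. Nondegenerate critical points persist under perturbation. We may therefore fix $q$ with algebraic coefficients so that there are $\delta$ of them for some $L$.

The pairs $(L,Y)$ with $Y$ critical form an affine bundle $\mathcal Y$ over $SO(k,\mathbb C)^{m-2}$. It is irreducible, and its projection to $\mathcal V$ has degree $\delta$. Over a dense Zariski open set $\mathcal V^\circ$, the projection is a covering and all critical points are nondegenerate.

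*Step 1. An irreducible curve.* We claim that, for $C$ outside finitely many proper linear subspaces of $\mathcal V$, the preimage in $\mathcal Y$ of a general line with direction $C$ is irreducible.

Let $K_C\subset\mathbb C(\mathcal V)$ be the field of rational functions constant along $C$. By Bertini's theorem [17, Ch. II, §6.3], the claim holds for $C$ if $K_C$ is algebraically closed in $\mathbb C(\mathcal Y)$. Suppose that it is not. Its relative algebraic closure generates, together with $\mathbb C(\mathcal V)$, a field $F$ with $\mathbb C(\mathcal V)\subsetneq F\subseteq\mathbb C(\mathcal Y)$.

The cover of $\mathcal V$ defined by $F$ is pulled back from $\mathcal V/\mathbb CC$. Its branch hypersurface is therefore invariant under translation along $C$. This hypersurface is nonempty, because affine space remains simply connected after removing an algebraic set of codimension at least two. The directions that leave a nonempty hypersurface invariant form a proper subspace. There are only finitely many intermediate fields $F$, so the claim follows.

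The matrices of rank at most one form an irreducible cone spanning $\mathcal V$. We can thus choose $C=uw^T$ outside the exceptional subspaces, with $u,w$ real algebraic and $w^Tw=1$. By avoiding finitely many more hyperplanes, we ensure that $\ell(Y)=\langle C,Y\rangle$ separates the $\delta$ points of one fiber, and hence of a general fiber.

Now choose a general algebraic $L_0$. The pairs $(t,Y)$ such that $L_0+tC\in\mathcal V^\circ$ and $(L_0+tC,Y)\in\mathcal Y$ form an irreducible curve. The map $(t,Y)\mapsto(t,\ell(Y))$ takes it birationally to a plane curve of some degree $d\ge\delta$.

*Step 2. A symmetric Galois group.* Let $(a,b)$ be generic. The line $t=a\ell+b$ meets the plane curve in $d$ points with Galois group $\mathfrak S_d$ over $\bar{\mathbb Q}(a,b)$. They correspond to critical points of

$$(5)\qquad \Phi(t,Y)=q(Y)+\langle L_0+tC,Y\rangle-\frac{(t-b)^2}{2a}.$$

These critical points are nondegenerate. Indeed, the Hessian in $Y$ is invertible, and its Schur complement $d\ell/dt-1/a$ is nonzero by transversality.

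*Step 3. Replacing $t$ by a rotation.* Choose a real algebraic unit vector $w'$ orthogonal to $w$. By (3), the function $\operatorname{tr}(I-ww^T-w'w'^T)Y_2$ selects the points at which $Y_2$ rotates the plane of $w,w'$ and fixes its orthogonal complement. For these points write

$$Y_2^Tw'=xw'+yw,\qquad x^2+y^2=1.$$

Let $u_j$ be the blocks of $u$. The choice $S_{2j}=w'u_j^T$, $j\ge3$, contributes $y\,\ell(Y)+x\,u^TYw'$ to $g$. The restriction of $\mathcal G(m,h,k)$ therefore contains

$$q(Y)+\langle L_0,Y\rangle+\frac{y\,\ell(Y)+(x-1)u^TYw'}{\varepsilon}+\frac{x}{a\varepsilon^2}+\frac{by}{a\varepsilon}.$$

Substitute $y=\varepsilon t$ and $x=(1-\varepsilon^2t^2)^{1/2}$. Apart from an additive constant, the result is analytic at $\varepsilon=0$ and equals $\Phi+O(\varepsilon)$. Each critical point from Step 2 is thus a limit of $(y/\varepsilon,Y)$ along a branch of nondegenerate critical points.

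By Lemmas 2 and 1(ii), these points are $\nu(m,h,k)$-solvable over $\bar{\mathbb Q}(a,b)$. Since $d\ge5$, we obtain $\nu(m,h,k)\ge d\ge\delta$. $\square$

We now produce many critical points by averaging over real coefficients.

THEOREM 6. *For $p,k\ge2$,*

$$(6)\qquad \delta(p,p-1,k)\ge p^{-k(k-1)/4}\prod_{j=1}^{k-1}\Big(\frac{k-1}{j}\Big)^{j(p-1)/2}.$$

*Consequently there are absolute constants $c_1>0$ and $k_0$ such that $\delta(p,p-1,k)\ge2^{c_1pk^2}$ for all $p\ge4$ and $k\ge k_0$.*

*Proof.* First let $\mathcal T$ be any compact submanifold without boundary, of dimension $d\ge1$, of a Euclidean unit sphere. Let $S$ be a standard Gaussian vector. Almost surely all critical points of $\langle S,\cdot\rangle$ on $\mathcal T$ are nondegenerate. Let $\mu$ be their expected number.

For $\xi$ normal to $\mathcal T$ at $x$, let $\mathcal H(x,\xi)$ be the Hessian of $\langle\xi,\cdot\rangle$ at $x$. The map $(x,\xi)\mapsto\xi$ on the normal bundle has Jacobian $|\det\mathcal H(x,\xi)|$. The area formula gives, as in Chern and Lashof [7],

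$$\mu=(2\pi)^{-d/2}\int_{\mathcal T}\mathbb E\,|\det\mathcal H(x,\xi)|\,dx,$$

where $\xi$ is standard Gaussian in the normal space.

The vector $x$ is itself normal, and $\mathcal H(x,x)=-I$. Write $\xi=tx+\eta$ with $\eta\perp x$. For fixed $\eta$ the determinant is, up to sign, a monic polynomial $P(t)$ of degree $d$. The Hermite polynomial $H_d$ satisfies

$$\int P(t)H_d(t)e^{-t^2}dt=\sqrt\pi\,d!,\qquad |H_d(t)|e^{-t^2/2}\le(2^dd!)^{1/2},$$

where the inequality is that of Indritz [10]. Thus for standard Gaussian $t$,

$$\mathbb E|P(t)|\ge(d!/2^{d+1})^{1/2}\ge(d/2e)^{d/2}.$$

We conclude that

$$(7)\qquad \mu\ge\Big(\frac{d}{4\pi e}\Big)^{d/2}\operatorname{Vol}\mathcal T.$$

Apply this to

$$\mathcal T=\{\rho^{-1}(Y_iY_j^T)_{i<j}:\ Y\in SO(k,\mathbb R)^p,\ Y_1=I\},\qquad\rho^2=kp(p-1)/2.$$

With $r=k(k-1)/2$, its dimension is $d=(p-1)r$. The tangent vector given by $\dot Y_i=Y_iX_i$, with $X_i$ skew-symmetric and $X_1=0$, has squared length $\rho^{-2}\sum_{i<j}\|X_i-X_j\|_F^2$. The reduced Laplacian of the complete graph has determinant $p^{p-2}$. Therefore

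$$\operatorname{Vol}\mathcal T=\rho^{-d}p^{(p-2)r/2}(\operatorname{Vol}SO(k))^{p-1}.$$

In the Frobenius metric, the fibrations $SO(j+1)\to\mathbb S^j$ and the inequality $\Gamma(x+\frac12)\le\sqrt{2\pi}(x/e)^x$ give

$$\operatorname{Vol}SO(k)=2^{r/2}\prod_{j=1}^{k-1}\operatorname{Vol}\mathbb S^j\ge(4\pi e)^{r/2}\prod_{j=1}^{k-1}j^{-j/2}.$$

Since $d/\rho^2=(k-1)/p$, substitution in (7) proves (6).

Finally, $\int_0^1x\ln(1/x)\,dx=1/4$. The logarithm of the right-hand side of (6) is therefore at least

$$\frac{(p-1)k^2}{4}\Big(\frac12-\frac{\ln p}{p-1}-o(1)\Big)$$

as $k\to\infty$, uniformly in $p$. For $p\ge4$ we have $\ln p/(p-1)\le(\ln4)/3<0.47$. $\square$

This estimate just fails for $p=3$, and Theorem 5 uses up one more matrix. The following reduction recovers both losses.

THEOREM 7. *If $p,k\ge2$ and $\kappa\ge12(p-1)k$, then $\nu(3,2,\kappa)\ge\nu(p,p-1,k)$.*

*Proof.* Put $s=2(p-1)k$. Divide $s\times s$ matrices into $k\times k$ blocks indexed by $(j,+)$ and $(j,-)$, $j=2,\dots,p$. Let $E$ be diagonal, with block $\pm jI$ in position $(j,\pm)$. Let $F$ have the block $I$ in every position $((i,-),(j,-))$ and zeros elsewhere.

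Choose a rational $\tau>0$ so small that

$$\Gamma_0=\tau\begin{bmatrix}I&I&I\\ I&E&0\\ I&0&F\end{bmatrix}$$

has norm less than one. Since $\kappa\ge6s$, it is the leading block of

$$\Gamma=\begin{bmatrix}\Gamma_0&(I-\Gamma_0\Gamma_0^T)^{1/2}\\-(I-\Gamma_0^T\Gamma_0)^{1/2}&\Gamma_0^T\end{bmatrix}\oplus I\in SO(\kappa),$$

whose entries are algebraic. In the three-matrix problem substitute $Y_2=\Gamma V$ and $Y_3=U\Gamma V$. Then $\mathcal G(3,2,\kappa)$ is spanned by the entries of $U$, $V$, and $U\Gamma V$. We apply Lemma 2 three times.

*First restriction.* Let $\mathcal W$ be the variety of complex symmetric $s\times s$ matrices with $W^2=I$ and $\operatorname{tr}W=0$. It is one orbit under complex orthogonal similarity. Put $\Theta=\operatorname{diag}(I_s,2I_s,3I_s,4,5,\dots)$, of order $\kappa$. The function $\operatorname{tr}\Theta U+\operatorname{tr}\Theta V$ selects the pairs

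$$U=\operatorname{diag}(U_1,U_2,U_3,J),\qquad V=\operatorname{diag}(V_1,V_2,V_3,J),\qquad U_a,V_b\in\mathcal W,$$

where $J$ is a fixed diagonal sign matrix making the determinants equal to one. To see this, diagonalize $\Theta U$ orthogonally and use (3). Two eigenvalues sum to zero only when they belong to opposite eigenspaces of the same $U_a$. These are exactly the directions tangent to $\mathcal W$. The same holds for $V$.

The restricted space contains the entries of all $U_a$ and $V_b$, of $U_aV_b$ when $a=1$ or $b=1$, and of $U_2EV_2$ and $U_3FV_3$.

*Second restriction.* Summing over the five pairs with $a=1$ or $b=1$, consider

$$\sum\operatorname{tr}U_aV_b=5s-\tfrac12\sum\operatorname{tr}(U_a-V_b)^2.$$

These pairs form a tree on the six variables. The trace form is nondegenerate on the tangent spaces of $\mathcal W$, since it is positive definite on the real tangent space at a real point and is invariant under similarity. So this function selects the points where all six matrices equal one $W\in\mathcal W$. The restricted space contains the entries of $W$, $WEW$, and $WFW$.

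*Third restriction.* Consider

$$\operatorname{tr}EWEW=\tfrac12\operatorname{tr}(EW+WE)^2-\operatorname{tr}E^2.$$

We claim that it selects the matrices

$$W=\bigoplus_{j=2}^p\begin{bmatrix}0&Z_j\\Z_j^T&0\end{bmatrix},\qquad Z_j\in SO(k,\mathbb C).$$

They anticommute with $E$, so they are critical, and the Hessian is $\operatorname{tr}(E\dot W+\dot WE)^2$. When all $Z_j=I$, this is the complexification of a real positive semidefinite form. Its kernel consists of the tangent vectors of $\mathcal W$ that anticommute with $E$. These have the displayed block form with skew-symmetric blocks, as required. Conjugation by $\bigoplus_j\operatorname{diag}(Z_j,I)$ fixes $E$ and carries this conclusion to every other point.

The block of $WFW$ in position $((i,+),(j,+))$ is now $Z_iZ_j^T$. The final space thus contains the entries of all $Z_j$ and all $Z_iZ_j^T$. It therefore contains $\mathcal G(p,p-1,k)$. $\square$

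We can now prove the lower bound in (1).

THEOREM 8. *There is an absolute constant $c>0$ such that, for all $m\ge3$ and $n\ge k\ge2$,*

$$N(m,n,k)\ge\max\big\{6,\;2^{ck(m+\min(n,mk))}\big\}.$$

*Proof.* Write $N=N(m,n,k)$. Theorems 3 and 4 give $N\ge\nu(m,2,2)\ge\nu(3,2,2)\ge6$.

Put $\kappa=\max\{2,\lfloor k/2\rfloor\}$. Then Theorem 3 applies with $h=2$. By (3), the $2^{\kappa-1}$ diagonal sign matrices in $SO(\kappa)$ are nondegenerate critical points of $\operatorname{tr}\operatorname{diag}(1,\dots,\kappa)Y$. Taking a sum of $m-2$ such functions gives $\delta(m-1,1,\kappa)\ge2^{(m-2)(\kappa-1)}$. Hence

$$(8)\qquad N\ge2^{(m-2)(\kappa-1)}\ge2^{mk/15}.$$

This follows from Theorem 5 if the middle term is at least five, and from $N\ge6$ otherwise.

It remains to show that $\log_2N\ge c_2k\min(n,mk)$ for an absolute $c_2>0$. For bounded $k$ this follows from (8), so let $k$ be large. Put $h=\min\{m-1,\lfloor n/\kappa\rfloor\}$. Then $h\ge2$, $h\kappa\le n$, and $hk\ge\frac23\min(n,mk)$.

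If $h\ge4$, Theorems 3, 5, and 6 give

$$N\ge\nu(h+1,h,\kappa)\ge\delta(h,h-1,\kappa)\ge2^{c_1h\kappa^2}.$$

If $h\le3$, put $\kappa'=\lfloor\kappa/48\rfloor$. Using Theorem 7 as well, we obtain

$$N\ge\nu(3,2,\kappa)\ge\nu(5,4,\kappa')\ge\delta(4,3,\kappa')\ge2^{4c_1\kappa'^2}.$$

In both cases $\log_2N$ is at least an absolute positive multiple of $hk^2$. Averaging this bound on $\log_2N$ with the one from (8) completes the proof. $\square$

**5. Square matrices.** The case $n=k$ is also the problem of optimally coupling several Gaussian vectors, studied by Knott and Smith [12]. For real positive definite matrices put

$$d_W^2(\Sigma,\Sigma')=\operatorname{tr}\Sigma+\operatorname{tr}\Sigma'-2\operatorname{tr}(\Sigma^{1/2}\Sigma'\Sigma^{1/2})^{1/2}.$$

The Wasserstein barycenter $\bar\Sigma$ of $\Sigma_1,\dots,\Sigma_m$ is the unique minimizer of the strictly convex function $\sum_id_W^2(\Sigma,\Sigma_i)$; see [1], [6]. For two matrices it is given by matrix square roots [6, (48)]. Formulas in the entries of the $\Sigma_i$ are defined as in §2.

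THEOREM 9. *Let $m\ge3$ and $k\ge2$. On any ball of $m$-tuples of positive definite $k\times k$ matrices, a formula for $\bar\Sigma$, or even for its trace, has order at least $\max\{6,2^{ck(m+k)}\}$. For $m=3$ the least possible order is $2^{\Theta(k^2)}$.*

*Proof.* Write $\Sigma_i=A_iA_i^T$ and $\Sigma=BB^T$ with square factors. Then $d_W(\Sigma,\Sigma_i)=\min_Y\|B-A_iY\|_F$ over orthogonal $Y$ [6, Theorem 1]. Minimizing over $B$ first shows that $\bar\Sigma=m^{-2}MM^T$, where $M=\sum_iA_iY_i$ for optimal rotations. In particular,

$$2v(A)=m^2\operatorname{tr}\bar\Sigma-\sum_i\operatorname{tr}\Sigma_i.$$

A formula for the trace thus gives a formula for $v$ on a ball, and Theorem 8 applies.

Conversely, take a ball on which Theorem 1 gives the optimal rotations. For $\Sigma_i$ in a suitable ball, their Cholesky factors multiplied by fixed orthogonal matrices lie in it. These factors require only arithmetic and square roots. Hence $\bar\Sigma$ has a formula of order at most $2^{(m-1)k^2}$ there. $\square$

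We close with four observations.

(1) Theorem 8 holds on every ball, including balls of nearly identical full-rank matrices. There the dual minimum of [18] equals $v$, so it obeys the same lower bound.

(2) The obstruction concerns exact formulas and does not limit numerical approximation. For $k=1$ the problem contains the maximum cut problem, yet $v$ is piecewise polynomial. For $n=k\ge2$ it is equivalent to a convex problem, yet Theorem 9 applies.

(3) Our constant $c$ is small, and (8) is more useful at moderate sizes. For the size $(m,n,k)=(8,3,3)$ tested in [18], it shows that an equation of degree at least $64$ is needed. If $n\ge2k$, the same proof with $\kappa=k$ gives $N(m,n,k)\ge2^{(m-2)(k-1)}$.

(4) The exponents in (1) also agree up to a constant factor when $m\ge n\log(mk)$. We have not removed the logarithmic gap in the range where $m$ is large compared with $n/k$ but small compared with $n\log(mk)$. Nor have we determined whether $N(m,n,k)$ always equals $D$.
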